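\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\m}{\bm{m}}
\newcommand{\g}{\bm{g}}
\newcommand{\w}{\bm{w}}
\newcommand{\s}{\bm{s}}
\newcommand{\uu}{\bm{u}}
\newcommand{\ocp}{{\sf OCP}}
\newcommand{\pocp}{{\sf POCP}}

\title{Differentially Private Online Learning from a Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Jain, Kothari and Thakurta on making an online
convex programming (\ocp) algorithm private. It says that if the sensitivity
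of the algorithm decays like $1/t$, then adding Gaussian noise to its iterates
gives $(3\epsilon,2\delta)$-differential privacy and costs
$\tilde O(\sqrt{dT})$ extra regret. We derive the privacy of the whole output
sequence from one pointwise inequality between three Gaussian densities. The
inequality is proved by expanding two squares, and the only integral we need is
that a density has mass one. No tail bound, divergence or composition theorem
is used.

The original statement needs a correction for very small $\epsilon$. We prove
privacy with the original noise and constants whenever
$\epsilon\ge 2/(9\ln(T/\delta))$, and show by a counterexample that the
constant $2/9$ cannot be lowered. The same proof covers every smaller
$\epsilon$ once the noise is multiplied by an explicit factor, which is
asymptotically the least possible.
\end{abstract}

\section{Introduction}
A system that learns from its users as they arrive exposes each of them many
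times. Think of a spam filter that is updated after every reported message. A
single report influences all later versions of the filter, and an observer who
learns little from one version may learn a great deal from all of them. A
privacy guarantee must therefore apply to the entire sequence of models.

Jain, Kothari and Thakurta \cite{JKT} gave a general way to obtain such a
guarantee in online convex programming. Their method, \pocp, runs a non-private
algorithm $\A$ in the background and publishes a noisy copy of each iterate,
projected onto the feasible set. Their main result has two parts (Theorems 1
and 2 of the 2011 arXiv version, to which we refer throughout). If one cost
function can move the $t$-th output of $\A$ by at most $\lambda_\A/t$, then
\pocp\ is $(3\epsilon,2\delta)$-differentially private, and over $T$ rounds in
dimension $d$ its regret exceeds that of $\A$ by $\tilde O(\sqrt{dT})$.

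Nearly all of the work lies in the privacy part, and our proof of it goes as
follows. After rescaling, the noisy iterates form one standard Gaussian vector.
Its density is $p$, centered at $\m$, on one input and $p'$, centered at $\m'$,
on a neighboring input. We place a third Gaussian $p''$ on the line through the
two centers, on the far side of $\m$, and check that
\[
p\;\le\; e^{3\epsilon}\,p'+2\delta\,p''\qquad\text{at every point.}
\]
Integrating over an event gives the definition of differential privacy.

The privacy theorem is printed in \cite{JKT} with no restriction on $\epsilon$,
and in that generality it is false. Its proof bounds an Azuma--Hoeffding
exponent equal to $-2\epsilon T^{2c}$ by $-2T^{2c}$, which requires
$\epsilon\ge1$. We prove the printed statement on a larger range, which contains
every $\epsilon\ge 1/6$, and a corrected statement for all $\epsilon>0$.

\subsection{Related Work}
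The argument in \cite{JKT} treats the rounds one at a time. It discards a bad
event in each round, bounds the expected privacy loss by a relative entropy
lemma of Dwork, Rothblum and Vadhan \cite{DRV}, and combines the rounds by a
union bound and the Azuma--Hoeffding inequality.

Later work on Gaussian noise offers two shorter routes, and these are the
simplest we know. The first computes the R\'enyi divergence between Gaussians,
adds it over the rounds, and converts the result to $(\epsilon,\delta)$-privacy;
see Bun and Steinke \cite[Lemmas 2.3, 2.5 and 3.5]{BS}. Gaussian differential
privacy \cite{DRS} can be used in the same manner. The second regards all the
rounds as one Gaussian mechanism. It shows that the privacy loss is normally
distributed \cite{DR}, bounds the normal tail, and proves that such a tail bound
implies privacy; see \cite{BW,Ste}.

We borrow from both. Regarding the rounds as one Gaussian vector is standard
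(see also \cite{DMRST}). Our third density is the exponential tilt behind the
Chernoff bound \cite{Che}, and it appears when the square is completed in
\cite[Lemma 2.4]{BS}. The privacy parameters in our Lemma~\ref{lem:three} are
exactly those of \cite{BS}. The step we have not seen elsewhere is to use the
tilted density as a pointwise upper bound. This replaces the three steps of
either route by one algebraic comparison, with no intermediate notion of privacy
and no privacy loss distribution to compute.

Other algorithms now achieve better regret than \pocp\ \cite{ST13,KMS,AKLT}. Our
concern is the proof, and we claim no new regret rate.

\subsection{Our Contributions}
\begin{enumerate}
\item We give a short, self-contained proof of the privacy and regret guarantees
of \pocp, with the original constants. The whole proof is in
Sections~\ref{sec:priv} and~\ref{sec:reg}.
\item We show that the correction for small $\epsilon$ is necessary and
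asymptotically exact (Section~\ref{sec:nec}). For such $\epsilon$, a different
algorithm still meets the privacy and worst-case regret bounds announced in
\cite{JKT} (Section~\ref{sec:other}).
\item Since our inequality is pointwise, the same proof works when the cost
functions are chosen adaptively (Section~\ref{sec:adapt}).
\end{enumerate}

\section{Preliminaries}
\subsection{Online Convex Programming}
Let $\C\subseteq\re^d$ be nonempty, closed and convex. In round $t=1,\dots,T$,
an \ocp\ algorithm \cite{Zin} chooses $\x_t\in\C$, then sees a convex function
$f_t$ and pays $f_t(\x_t)$. Thus $\x_{t+1}$ is determined by $f_1,\dots,f_t$ and
by the algorithm's coins, which include its choice of $\x_1$.

\begin{defn}[Regret]
The regret of $\A$ on $F=\langle f_1,\dots,f_T\rangle$ is
\[
\R_\A(T)=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in\C}\sum_{t=1}^T f_t(\x).
\]
\end{defn}

\subsection{Differential Privacy}
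The cost functions come from a fixed class. Two sequences $F,F'$ are
\emph{neighbors} if they differ in at most one position.

\begin{defn}[$(\epsilon,\delta)$-differential privacy \cite{DMNS,ODO}]
A randomized algorithm $\mathcal M$ with outputs in $\C^T$ is
$(\epsilon,\delta)$-differentially private if, for all neighbors $F,F'$ and all
measurable $S\subseteq\C^T$,
\[
\Pr[\mathcal M(F)\in S]\le e^{\epsilon}\Pr[\mathcal M(F')\in S]+\delta .
\]
\end{defn}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\C$ for the projection onto
$\C$, and $\|\C\|$ for the diameter of $\C$. The standard Gaussian density on
$\re^n$ is $\varphi(\z)=(2\pi)^{-n/2}e^{-\|\z\|^2/2}$. Throughout, $T\ge2$,
$\epsilon>0$ and $0<\delta<1/2$; for $\delta\ge1/2$ every algorithm is
$(3\epsilon,2\delta)$-differentially private. We abbreviate
\[
a=\ln(2/\delta),\qquad \ell=\ln(T/\delta),\qquad\text{so that}\qquad
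1<a\le\ell\quad\text{and}\quad \ell>\ln(2T).
\]

\section{Differentially Private Online Convex Programming}
This section describes \pocp\ and proves its two guarantees. Privacy rests on a
single assumption about the underlying algorithm.

\begin{defn}[Linearly decaying sensitivity \cite{JKT}]
An \ocp\ algorithm $\A$ has sensitivity parameter $\lambda_\A>0$ if, when it is
run with the same coins on any two neighbors $F,F'$, its iterates satisfy
\begin{equation}\label{eq:sens}
\|\x_{t+1}-\x'_{t+1}\|\le\lambda_\A/t\qquad(1\le t<T).
\end{equation}
\end{defn}

The noise parameter of \cite{JKT} is
\[
\beta_0=\lambda_\A T^{0.5+c}
\sqrt{\frac2\epsilon\Big(\ell+\frac{\sqrt\epsilon}{T^{0.5+c}}\Big)},
\qquad c=\frac{\ln(a/2)}{2\ln T}.
\]
Since $T^{2c}=a/2$, this says that
\begin{equation}\label{eq:beta0}
\beta_0^2=\frac{\lambda_\A^2T}{\epsilon}\Big(a\ell+\sqrt{2\epsilon a/T}\Big).
\end{equation}
We run Algorithm~\ref{alg:pocp} with
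\begin{equation}\label{eq:beta}
\beta=\sqrt\kappa\,\beta_0,\qquad
\kappa=\max\Big\{1,\ \frac{2}{9\epsilon\ell}\Big\}.
\end{equation}
If $\epsilon\ge2/(9\ell)$, then $\kappa=1$ and this is exactly the algorithm of
\cite{JKT}. That is the case for all $\epsilon\ge1/6$. With the choice
$\delta=e^{-T}$ suggested there, it is the case for all $\epsilon\ge 2/(9T)$.

\begin{algorithm}[ht]
\caption{Private \ocp\ (\pocp) \cite{JKT}}\label{alg:pocp}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} algorithm $\A$, cost functions $f_1,\dots,f_T$,
set $\C$, noise parameter $\beta$
\STATE Draw $\x_1$ and $\hat\x_1$ from a fixed distribution on $\C$, and
output $\hat\x_1$
\FOR{$t=1$ to $T-1$}
\STATE Give $f_t$ to $\A$ and receive its next noiseless iterate $\x_{t+1}$
\STATE Set $\tilde\x_{t+1}=\x_{t+1}+(\beta/t)\,\g_t$, with a fresh
$\g_t\sim\N(\bm 0,\I_d)$
\STATE Output $\hat\x_{t+1}=\Pi_\C(\tilde\x_{t+1})$
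\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Analysis for \pocp}\label{sec:priv}
We begin with the inequality. A hyperplane cuts the space in two. On one side
the Gaussian at $\m$ is not much larger than the Gaussian at $\m'$, and on the
other side it is much smaller than the Gaussian at $\m''$.

\begin{lemma}[Three Gaussians]\label{lem:three}
Let $\mu,r>0$ and $\|\m-\m'\|\le\mu$, and put $\m''=\m+\frac r\mu(\m-\m')$.
Then for every $\y$,
\[
\varphi(\y-\m)\;\le\;e^{\mu r+\mu^2/2}\,\varphi(\y-\m')
\;+\;e^{-r^2/2}\,\varphi(\y-\m'').
\]
\end{lemma}
\begin{proof}
Put $\z=\y-\m$ and $\uu=(\m-\m')/\mu$. Then $\|\uu\|\le1$, $\y-\m'=\z+\mu\uu$
and $\y-\m''=\z-r\uu$. Expanding the squares gives
\begin{align*}
\varphi(\z)/\varphi(\z+\mu\uu)&=e^{\mu\langle\z,\uu\rangle+\mu^2\|\uu\|^2/2}
\le e^{\mu r+\mu^2/2}&&\text{if }\langle\z,\uu\rangle\le r,\\
\varphi(\z)/\varphi(\z-r\uu)&=e^{-r\langle\z,\uu\rangle+r^2\|\uu\|^2/2}
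\le e^{-r^2/2}&&\text{if }\langle\z,\uu\rangle\ge r.\qedhere
\end{align*}
\end{proof}

We now apply the lemma once, to all the rounds together.

\begin{thm}[\pocp\ Privacy]\label{thm:priv}
If $\A$ satisfies \eqref{eq:sens}, then \pocp\ with the noise parameter
\eqref{eq:beta} is $(3\epsilon,2\delta)$-differentially private.
\end{thm}
\begin{proof}
Fix neighbors $F,F'$. We may also fix $\hat\x_1$ and the coins of $\A$, since
their distribution does not depend on the input and the desired inequality is
preserved by averaging. Consider the vectors
\[
\y=(t\tilde\x_{t+1}/\beta)_{t<T},\qquad \m=(t\x_{t+1}/\beta)_{t<T},\qquad
\m'=(t\x'_{t+1}/\beta)_{t<T}
\]
in $\re^{d(T-1)}$. The output is a fixed function of $\y$, whose density is
$\varphi(\y-\m)$ on input $F$ and $\varphi(\y-\m')$ on input $F'$. By
\eqref{eq:sens}--\eqref{eq:beta},
\[
\|\m-\m'\|^2\le\frac{T\lambda_\A^2}{\beta^2}
\le\frac{\epsilon}{\kappa a\ell}=:\mu^2 .
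\]
Take $r=3\epsilon/\mu-\mu/2$, which is positive because $\mu^2<\epsilon$. Then
$\mu r+\mu^2/2=3\epsilon$, and
\[
\frac{r^2}2\;\ge\;\frac92\kappa\epsilon\ell\,a-\frac32\epsilon
\;\ge\;\frac92\kappa\epsilon\ell\,(a-1)\;\ge\;a-1\;\ge\;\ln\frac1{2\delta}.
\]
Lemma~\ref{lem:three} therefore gives
\begin{equation}\label{eq:point}
\varphi(\y-\m)\le e^{3\epsilon}\varphi(\y-\m')+2\delta\,\varphi(\y-\m'')
\qquad\text{for all }\y.
\end{equation}
Integrate over those $\y$ for which the output lies in a given set $S$. The last
term contributes at most $2\delta$, because $\varphi(\y-\m'')$ is a probability
density.
\end{proof}

\subsection{Utility (Regret) Analysis for \pocp}\label{sec:reg}
As in \cite{JKT}, we charge the extra regret to the lengths of the noise
vectors. One second moment estimate gives both their bound in expectation
(Theorem 2) and their bound in probability (Corollary 1). The extra regret
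stated there is
\[
\Gamma=2\sqrt d\,L\,(\lambda_\A+\|\C\|)\,\sqrt T\;
\frac{\ln^2(T/\delta)}{\sqrt\epsilon}.
\]

\begin{thm}[\pocp\ Regret]\label{thm:reg}
Let every $f_t$ be $L$-Lipschitz on $\C$, and put
$V=L(\|\C\|+\sqrt d\,\beta\ell)$. Then
\[
\E[\R_{\pocp}(T)-\R_\A(T)]\le V,
\]
and for each $\gamma\in(0,1)$ we have
$\R_{\pocp}(T)\le\R_\A(T)+V/\sqrt\gamma$ with probability at least $1-\gamma$.
If $\epsilon\le4T\ell^3$, then $V\le\sqrt\kappa\,\Gamma$.
\end{thm}
\begin{proof}
Projection onto $\C$ does not increase the distance to $\x_{t+1}\in\C$. Hence
\[
\R_{\pocp}(T)-\R_\A(T)\le L\sum_{t=1}^T\|\hat\x_t-\x_t\|
\le L\Big(\|\C\|+\beta\sum_{t<T}\frac{\|\g_t\|}{t}\Big)=:X .
\]
We have $\E\|\g_t\|^2=d$ and
$\sum_{t<T}1/t\le\int_{1/2}^{T-1/2}ds/s<\ell$, so the triangle inequality in
$L^2$ gives $(\E X^2)^{1/2}\le V$. Thus $\E X\le V$, and Markov's inequality for
$X^2$ gives the second claim.

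If $\epsilon\le4T\ell^3$, then
$a\ell+\sqrt{2\epsilon a/T}\le(1+\sqrt8)\ell^2\le4\ell^2$, so
$\beta_0\le2\lambda_\A\ell\sqrt{T/\epsilon}$ by \eqref{eq:beta0}. Also
$1\le2\ell^2\sqrt{T/\epsilon}$. Applying these bounds to the two terms of $V$
gives $V\le\sqrt\kappa\,\Gamma$.
\end{proof}

Some upper limit on $\epsilon$ is needed in the last claim, although none is
printed in \cite{JKT}. Take $\C=[-1,1]$, $f_t(x)=|x|$ and $\lambda_\A=1$, and
let $\A$ play $0$ from round two on. As $\epsilon\to\infty$, the expected extra
regret has order $\beta_0=\Theta(\epsilon^{-1/4})$, whereas
$\Gamma=\Theta(\epsilon^{-1/2})$.

\section{Discussion}
The proof of the main result is complete. We add three complements, none of
which was used above.

\subsection{Necessity of the Correction}\label{sec:nec}
The factor $\kappa$ is needed even for a running mean. Let $\C=\re$ and
$f_t(x)=\frac12(x-z_t)^2$ with $z_t\in[0,1]$. Let $\A$ be Follow The Leader, so
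that $x_{t+1}=(z_1+\dots+z_t)/t$ and $\lambda_\A=1$.

\begin{lemma}[\pocp\ Lower Bound]\label{lem:low}
Suppose that \pocp, run on this $\A$ with some noise parameter $b>0$, is
$(3\epsilon,2\delta)$-differentially private. Then, with $\nu=\sqrt{T-1}/b$,
\begin{equation}\label{eq:low}
2\delta\ge(1-e^{-\nu})\,\varphi(3\epsilon/\nu+2).
\end{equation}
\end{lemma}
\begin{proof}
Let $F$ and $F'$ have data $(1,0,\dots,0)$ and $(0,\dots,0)$. The statistic
$W=\sum_{t<T}t\hat x_{t+1}/(b\sqrt{T-1})$ has law $\N(\nu,1)$ under $F$ and
$\N(0,1)$ under $F'$. For $s\in J=[3\epsilon/\nu+1,\,3\epsilon/\nu+2]$ we have
$\varphi(s+\nu)\le e^{-\nu s}\varphi(s)\le e^{-3\epsilon-\nu}\varphi(s)$.
Privacy for the event $W-\nu\in J$ gives
\[
2\delta\ge\int_J\big(\varphi(s)-e^{3\epsilon}\varphi(s+\nu)\big)\,ds
\ge(1-e^{-\nu})\,\varphi(3\epsilon/\nu+2).\qedhere
\]
\end{proof}

\paragraph{A counterexample to the unrestricted statement.}
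Take $T=100$, $\epsilon=10^{-3}$, $\delta=10^{-10}$ and $b=\beta_0$. Then
$\beta_0^2<6.6\cdot10^7$, so $\nu>0.0012$. The right side of \eqref{eq:low} is
at least $(1-e^{-0.0012})\varphi(4.5)>10^{-8}$, which exceeds $2\delta$.

\paragraph{Sharpness.}
Fix $k\in(0,2/9]$ and $\theta\in(0,1)$, and fix $T$ so large that
$\rho=\theta^2T/(T-1)<1$. Put $\epsilon=k/\ell$ and
$b=\theta\sqrt\kappa\,\beta_0$, and let $\delta\to0$. Here
$\kappa\epsilon\ell=2/9$, so \eqref{eq:beta0} gives $\nu=\Theta(a^{-3/2})$ and
$\frac12(3\epsilon/\nu)^2=(\rho+o(1))a$. The right side of \eqref{eq:low} is
then $\delta^{\rho+o(1)}$, which eventually exceeds $2\delta$. So
Theorem~\ref{thm:priv} becomes false if the noise \eqref{eq:beta} is multiplied
by any constant $\theta<1$. For $k<2/9$, the choice $\theta=\sqrt{9k/2}$ gives
$b=\beta_0$. Hence the constant in the condition $\epsilon\ge2/(9\ell)$ is the
best possible. We do not claim that $\beta_0$ fails at every parameter setting
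below this threshold.

These violations are strict inequalities. They therefore persist on $\C=[-R,R]$
for large $R$, since the probability that any projection is active tends to
zero. On that set the cost functions are both Lipschitz and strongly convex.

\subsection{Adaptively Chosen Cost Functions}\label{sec:adapt}
Suppose an adversary chooses a pair $f_t,f_t'$ after seeing
$\hat\x_1,\dots,\hat\x_t$, with $f_t=f_t'$ in all but at most one round. The
algorithm receives either $F$ or $F'$, and the two output distributions should
be close. Gaussian noise is known to retain its guarantees in this model
\cite{BS,DMRST,ST22}. Our proof shows this directly.

Fix the adversary's coins as well. The vectors $\m,\m',\m''$ in the proof of
Theorem~\ref{thm:priv} become functions of $\y$, and their $t$-th blocks depend
only on the first $t-1$ blocks of $\y$. The two densities of $\y$ are
$\varphi(\y-\m(\y))$ and $\varphi(\y-\m'(\y))$. Inequality \eqref{eq:point}
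still holds, because it was proved for each $\y$ separately. Finally,
$\varphi(\y-\m''(\y))$ still has mass one, as we see by integrating out the
blocks from last to first. So Theorem~\ref{thm:priv} holds unchanged.

\subsection{Other Differentially Private Algorithms}\label{sec:other}
When $\epsilon<2/(9\ell)$, our regret bound for \pocp\ carries the factor
$\sqrt\kappa>1$. In this range another algorithm has expected regret at most
$\Gamma$. It therefore meets the bound $\R_\A(T)+\Gamma$ of \cite{JKT} whenever
$\R_\A(T)$ stands for a nonnegative worst-case bound. A rate of this form is
known \cite{KMS}. To obtain the exact constant we use gradient descent
\cite{Zin} with batching, a device used for private online learning in
\cite{AFKT,AKLT}.

Let the $f_t$ be $L$-Lipschitz on $\C$, and let $D=\|\C\|\in(0,\infty)$. Set
\[
B=\lceil1/\epsilon\rceil,\quad K=\lceil T/B\rceil,\quad
\sigma=2LB\sqrt\ell,\quad M=LB\sqrt{5d\ell},\quad \eta=D/(M\sqrt K).
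\]
Split the rounds into $K$ consecutive batches of at most $B$ rounds, and fix
$\w_1\in\C$. Play $\w_j$ throughout batch $j$. For each function in the batch
take a subgradient at $\w_j$, relative to $\C$, of norm at most $L$, and let
$\s_j$ be their sum. Then set $\w_{j+1}=\Pi_\C(\w_j-\eta(\s_j+\sigma\g_j))$,
with a fresh $\g_j\sim\N(\bm0,\I_d)$.

\begin{thm}[Privacy and Regret for Small $\epsilon$]
If $\epsilon<2/(9\ell)$, this algorithm is $(3\epsilon,2\delta)$-differentially
private, and its expected regret on any fixed sequence $F$ is at most
$2LD\ell^2\sqrt{dT/\epsilon}\le\Gamma$.
\end{thm}
\begin{proof}
{\bf Privacy:} Let $F,F'$ differ in batch $j$, and fix the noise of all other
batches. Then $\w_j$ is the same in both runs, and the output is a fixed
function of $\s_j/\sigma+\g_j$. The two means of this vector are at distance at
most $2L/\sigma\le\epsilon/\sqrt\ell$. Integrate Lemma~\ref{lem:three} with
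$\mu=\epsilon/\sqrt\ell$ and $r=\sqrt{2\ell}$. Since $\epsilon<1/6$, we have
$\mu r+\mu^2/2\le3\epsilon$, and $e^{-r^2/2}=\delta/T$.

{\bf Utility:} If $\epsilon T<1$, the regret is at most
$LDT\le LD\sqrt{T/\epsilon}$. Suppose that $\epsilon T\ge1$, and let $\x^*$
minimize $\sum_tf_t$ over $\C$. The noise is centered and
$\E\|\s_j+\sigma\g_j\|^2\le L^2B^2+d\sigma^2\le M^2$, so
\[
\E\|\w_{j+1}-\x^*\|^2\le\E\|\w_j-\x^*\|^2
-2\eta\,\E\langle\s_j,\w_j-\x^*\rangle+\eta^2M^2 .
\]
By convexity the regret is at most $\sum_j\langle\s_j,\w_j-\x^*\rangle$. Summing
over $j$ bounds its expectation by $D^2/(2\eta)+\eta KM^2/2=DM\sqrt K$. Now
$B\le T$ gives $K\le2T/B$, and $B\le2/\epsilon$, so
$DM\sqrt K\le LD\sqrt{20d\ell T/\epsilon}$. Finally $T\ge1/\epsilon>6$ gives
$\ell>2$, and hence $20\ell\le4\ell^4$.
\end{proof}

\section{Conclusions}
The privacy of \pocp\ follows from one comparison of three Gaussian densities,
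and its regret bound from one second moment. The argument keeps the constants of
\cite{JKT}, identifies the threshold $\epsilon=2/(9\ln(T/\delta))$ below which
their noise can be too small, and applies to adaptive inputs. It would be
interesting to know whether equally explicit third densities can shorten the
analysis of mechanisms that combine Gaussian noise with subsampling.

\end{document}
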